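\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Optimality of the Energy Detector under Nonlinear Weighting of the Detection Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neyman-Pearson detection of an unknown signal in $d$-dimensional white Gaussian noise is studied. The objective is the expectation of an increasing function $g$ of the detection probability under a rotation-invariant prior. Although the problem is rotation invariant, its solutions need not be. It is proved that the energy detector is optimal at every false-alarm level and for every such prior if and only if $g'(t)c_t^{d/2}$ is non-increasing, where $c_t$ is the upper $t$-quantile of the chi-square distribution with $d$ degrees of freedom. This determines exactly how much convexity Wald's theorem on best average power can tolerate. The condition holds in every dimension for the Tversky-Kahneman weighting functions with parameter in $[1/2,1]$. For composite null hypotheses, the same characterization is obtained under a worst-case false-alarm constraint, whereas under an average constraint the correct condition is concavity of $g$.
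\end{abstract}

\section{Introduction}

A basic task in signal detection is to decide whether the mean $\theta$ of a white Gaussian vector $Y$ is zero. When the direction of $\theta$ is unknown, the usual choice is the \emph{energy detector}, or chi-square test, which compares $\|Y\|$ with a threshold. It is not uniformly most powerful, since other rules do better in selected directions. Its classical justification is a theorem of Wald \cite{wald}: among all rules with a given false-alarm probability, it has the largest \emph{average} detection probability on each sphere centered at the origin. See also \cite{wolfowitz}, and the treatment of invariance and the Hunt-Stein theorem in \cite{lehmann}.

An average is linear in the detection probability. Human decision makers weight probabilities nonlinearly, and the weighting functions of prospect theory are typically concave near $0$ and convex near $1$ \cite{tk}. Criteria of this type are studied for simple hypotheses in \cite{gezici,dulek}. For composite hypotheses, Song, Dulek, and Gezici \cite{sdg} proposed to maximize the prior expectation of a nonlinear function $g$ of the detection probability under a false-alarm constraint. They showed that an optimal rule thresholds a weighted likelihood ratio whose weights depend on the power function of the rule itself.

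We ask for which $g$ the energy detector solves this problem when the prior is rotation invariant. The necessary condition of \cite{sdg} cannot decide the question, because the energy detector satisfies it for every increasing $g$. Symmetry does not decide it either. Let $Y$ be scalar with unit variance, let $\theta=\pm0.5$ be equally likely under the alternative, and take $g(t)=t^2$ and a false-alarm level of $10\%$. The two-sided test has objective value $0.0202$, while a one-sided test achieves $0.0243$. For concave $g$, optimality follows from Wald's theorem and Jensen's inequality. We know of no earlier result that covers a non-concave $g$. In particular, the normal example in \cite{sdg} uses a non-concave weighting, so the optimality of the equal-tailed test, which is attributed there to symmetry, needs a separate argument.

Related extremal problems occur in Gaussian and convex geometry. Borell's theorem \cite{borell} shows that half-spaces maximize convex functionals of a Gaussian smoothing of an indicator. There the prior is Gaussian, and the constraint is imposed under the marginal law of the observation rather than under the null. Symmetry breaking in a Gaussian isoperimetric problem with a barycenter term is analyzed in \cite{barchiesi}. Sharp Santal\'o-type inequalities for Laplace transforms appear in \cite{bmr,cfl}; they integrate over the whole space, whereas we need an inequality on each sphere.

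Our contributions are the following.
\begin{enumerate}
\item In Section \ref{sec:structure}, we introduce a strictly convex function $g_d$, which is an exponential integral of a chi-square quantile. For any rule and any sphere, we consider the energy detector that has the same $g_d$-weighted power on that sphere. We prove that its threshold increases with the radius (Theorem \ref{thm:monotone}).

\item In Section \ref{sec:simple}, we treat a simple null hypothesis. The energy detector is optimal for all levels and all rotation-invariant priors if and only if $g$ is a concave function of $g_d$, and it is then the only optimal rule (Theorem \ref{thm:simple}). For example, it minimizes the \emph{geometric} mean of the miss probability on every sphere. It is also optimal in all dimensions for the prospect-theoretic weighting used in \cite{sdg}.

\item In Sections \ref{sec:integrated} and \ref{sec:supremum}, the null hypothesis is a ball. The two usual false-alarm constraints lead to different answers. With an integrated constraint, only concave $g$ qualify (Theorem \ref{thm:integrated}). With a supremum constraint, the full class found for the simple null is recovered (Theorem \ref{thm:supremum}).
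\end{enumerate}

\section{Problem Formulation}\label{sec:problem}

Let $d\ge1$, and let $Y$ have density $\varphi(y-\theta)$ on $\bR^d$, where $\varphi$ is the standard normal density. A \emph{rule} is a measurable function $\delta:\bR^d\to[0,1]$, and its power function is $p(\theta;\delta)=\Exp_\theta[\delta(Y)]$. Rules that agree almost everywhere are identified. A rule is \emph{non-trivial} if it differs from the constants $0$ and $1$; its power function is then real analytic with values in $(0,1)$.

The energy detector with threshold $h>0$ is $\delta_h(y)=\ind\{\|y\|>h\}$. We write
\[
Q(h,r)=1-p(\theta;\delta_h),\qquad \|\theta\|=r,
\]
for its probability of accepting the null. This function increases from $0$ to $1$ in $h$ and decreases in $r\geq 0$. Let $F$ and $f$ be the distribution function and the density of the chi-square law with $d$ degrees of freedom, and put $c_t=F^{-1}(1-t)$.

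Denote by $\sigma_r$ the uniform probability measure on $\{\|\theta\|=r\}$; for $d=1$, it is uniform on $\{-r,r\}$. A \emph{spherical prior} is a mixture of the measures $\sigma_r$ with bounded support. Given a spherical prior $\Lambda_1$ on the alternative, we use the objective of \cite{sdg}:
\begin{equation}\label{eq:objective}
\max_\delta\ \int g(p(\theta;\delta))\,\Lambda_1(d\theta).
\end{equation}
The false-alarm constraints, with level $\alpha\in(0,1)$, are specified in Sections \ref{sec:simple}--\ref{sec:supremum}. The following assumption is in force throughout.

\begin{assumption}\label{as:g}
The function $g:[0,1)\to\bR$ is continuous, and it has a continuous, strictly positive derivative on $(0,1)$.
\end{assumption}

No feasible rule attains power $1$, so $g$ may be unbounded near $1$.

\section{Structural Results}\label{sec:structure}

This section concerns all Gaussian power functions and involves no prior or constraint.

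\subsection{The Critical Weighting Function}

For $t\in[0,1)$, define
\begin{equation}\label{eq:gd}
g_d(t)=\int_0^t c_s^{-d/2}\,ds=\frac{1}{2^{d/2}\Gamma(d/2)}\int_{c_t/2}^\infty\frac{e^{-x}}{x}\,dx .
\end{equation}
This is a strictly convex, increasing bijection from $[0,1)$ onto $[0,\infty)$. For $d=2$, it equals $-\frac12\operatorname{li}(t)$, where $\operatorname{li}$ is the logarithmic integral.

It is convenient to work with the acceptance probability $q=1-t$. For $q\in(0,1)$ and $c=F^{-1}(q)$, put
\[
\Psi(q)=-g_d(1-q),\qquad J(q)=\tfrac2d\,c f(c).
\]
Then $\Psi'=c^{-d/2}$ and $\Psi''=-\Psi'/J$. Let $N$ be a standard normal vector in $\bR^d$. For $r,s\ge0$, define
\begin{align}
W(q,r)&=\max\left\{\Exp\left[\phi(N)(d-\|N\|^2+2rN_1)\right]:\ 0\le\phi\le1,\ \Exp[\phi(N)]=q\right\},\label{eq:W}\\
K(\Psi(q),s)&=\Psi'(q)\,\max_{r\ge0}\left\{W(q,r)-J(q)(r-s)^2\right\}.\label{eq:K}
\end{align}
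Both maxima are attained, as shown in Appendix \ref{app:local}. We write $\nabla^2$ for the Laplacian.

\begin{lemma}\label{lem:local}
Let $\delta$ be non-trivial, and let $u(\theta)=-g_d(p(\theta;\delta))$. For all $\theta\in\bR^d$ and $s\ge0$,
\begin{equation}\label{eq:local}
\nabla^2u(\theta)-2s\|\nabla u(\theta)\|+K(u(\theta),s)\ge0 .
\end{equation}
If $\delta$ is an energy detector and $\theta\ne0$, then equality holds for some $s>0$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:local}.
\end{proof}

The next lemma allows us to average \eqref{eq:local} over a sphere. It is the main technical step of the paper.

\begin{lemma}\label{lem:concave}
Let $d\ge2$. For every $s>0$, the function $K(\cdot,s)$ is concave on $(-\infty,0)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:concave}.
\end{proof}

\subsection{Monotonicity of the Equivalent Threshold}

\begin{definition}
The \emph{equivalent threshold} of a non-trivial rule $\delta$ at radius $r\ge0$ is the unique number $h_\delta(r)>0$ such that
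\[
\int g_d(p(\theta;\delta))\,\sigma_r(d\theta)=g_d\big(1-Q(h_\delta(r),r)\big).
\]
\end{definition}

Thus a larger equivalent threshold means a smaller weighted power.

\begin{theorem}\label{thm:monotone}
Let $d\ge1$, and let $\delta$ be non-trivial. If $\delta$ is an energy detector, then $h_\delta$ is constant. Otherwise, $h_\delta$ is strictly increasing on $[0,\infty)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:monotone}.
\end{proof}

\begin{remark}
Optimizing the Laplacian of a power function at the null by the generalized Neyman-Pearson (NP) lemma is a standard device for locally optimal tests \cite{sengupta}. Lemma \ref{lem:local} applies it at \emph{every} parameter value, with a multiplier for the gradient. The extremal acceptance regions are then balls with arbitrary centers, so the energy detector gives equality everywhere. Lemma \ref{lem:concave} turns \eqref{eq:local} into an ordinary differential inequality for $h_\delta$. For $d=1$, we instead reduce to intervals and move their centers to the origin.
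\end{remark}

\section{Simple Null versus Composite Alternative}\label{sec:simple}

We now test $\mathcal H_0:\theta=0$ against $\mathcal H_1:\theta\ne0$, and solve \eqref{eq:objective} subject to
\begin{equation}\label{eq:simple}
p(0;\delta)\le\alpha .
\end{equation}
The energy detector of level $\alpha$ has threshold $\sqrt{c_\alpha}$. Let $\cG_d$ be the class of functions $g$ satisfying Assumption \ref{as:g} for which
\begin{equation}\label{eq:class}
t\mapsto g'(t)\,c_t^{d/2}\quad\text{is non-increasing on }(0,1).
\end{equation}
Equivalently, $g\circ g_d^{-1}$ is concave. For twice differentiable $g$, the condition reads
\begin{equation}\label{eq:index}
\frac{g''(t)}{g'(t)}\le\frac{1}{J(1-t)}=\frac{d}{2c_tf(c_t)},\qquad 0<t<1 .
\end{equation}

\begin{theorem}\label{thm:simple}
Consider problem \eqref{eq:objective} under the constraint \eqref{eq:simple}.
\begin{enumerate}[label=\roman*)]
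\item If $g\in\cG_d$, then for every $\alpha\in(0,1)$ and every spherical prior on $\bR^d\setminus\{0\}$, the energy detector of level $\alpha$ is the unique optimal rule.
\item If $g\notin\cG_d$, then there are a level $\alpha$ and a feasible rule $\ind\{\|y-y_0\|>h\}$, with $y_0\ne0$, that is strictly better than the energy detector of level $\alpha$ for $\Lambda_1=\sigma_r$ and all sufficiently small $r>0$.
\item In part ii), one may take any $\alpha$ at which $g$ is twice differentiable and \eqref{eq:index} fails.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:simple}.
\end{proof}

\begin{remark}
The energy detector is uniformly most powerful among rules that depend only on $\|y\|$. Hence no rotation-invariant rule is optimal in part ii). Also, $c_t^{d/2}$ is proportional to the volume of the acceptance ball at level $t$. Condition \eqref{eq:class} therefore says that the marginal value of power may grow at most as fast as the reciprocal of this volume.
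\end{remark}

\subsection{Examples of Weighting Functions}

\begin{corollary}\label{cor:classes}
The classes satisfy $\cG_1\subset\cG_2\subset\cdots$. Moreover:
\begin{enumerate}[label=\roman*)]
\item If $(1-t)g'(t)$ is non-increasing, then $g\in\cG_d$ for all $d$.
\item For $a>0$, the function $e^{at}$ belongs to $\cG_d$ if and only if $a\le1/(2f(d))$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix \ref{app:corollaries}.
\end{proof}

Part i) applies to $g(t)=-\log(1-t)$. Thus every rule satisfying \eqref{eq:simple} obeys
\[
\exp\int\log\big(1-p(\theta;\delta)\big)\,\sigma_r(d\theta)\ \ge\ Q(\sqrt{c_\alpha},r),\qquad r>0 .
\]
Wald's theorem is the weaker inequality with the arithmetic mean on the left.

Next, consider the weighting function of Tversky and Kahneman \cite{tk},
\[
\omega_v(t)=\frac{t^v}{(t^v+(1-t)^v)^{1/v}} .
\]

\begin{corollary}\label{cor:tk}
If $1/2\le v\le1$, then $\omega_v\in\cG_d$ for every $d$. If $v>1$, then $\omega_v\notin\cG_d$ for every $d$.
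\end{corollary}
\begin{proof}
See Appendix \ref{app:corollaries}.
\end{proof}

The range $[1/2,1]$ contains the estimates $0.61$ and $0.69$ of \cite{tk}. The case $d=1$, $v=0.69$ confirms the symmetric solution reported for the normal example in \cite{sdg}.

The powers $t^a$ with $a>1$ violate \eqref{eq:index} near $0$. At a fixed level, however, the energy detector remains optimal for a range of exponents. Define
\[
\underline a=\frac{\alpha g_d'(\alpha)}{g_d(\alpha)},\qquad \overline a=1+\frac{\alpha d}{2c_\alpha f(c_\alpha)} .
\]

\begin{corollary}\label{cor:power}
Fix $\alpha$, and let $g(t)=t^a$. If $0<a\le\underline a$, the energy detector of level $\alpha$ is optimal for every spherical prior. If $a>\overline a$, it is not optimal for $\sigma_r$ when $r$ is small. As $d\to\infty$, we have $\underline a\to\infty$ and $\overline a/\underline a\to1$.
\end{corollary}
\begin{proof}
See Appendix \ref{app:corollaries}.
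\end{proof}

\subsection{Numerical Example}

Table \ref{tab:values} evaluates these formulas. For instance, with $d=2$ and $\alpha=10\%$, the energy detector is optimal for $t^{1.3}$ under every spherical prior, while an off-center ball is better for $t^{1.5}$ and weak signals. We do not determine the exact critical exponent within $[\underline a,\overline a]$. The threshold in the last row, which concerns all levels simultaneously, is exact.

\begin{table}[h]
\centering
\caption{Thresholds for power and exponential weightings, rounded to two decimals.}
\label{tab:values}
\begin{tabular}{|c|c|c|c|}
\hline
$d$ & 1 & 2 & 10\\ \hline
$\underline a$ for $t^a$, $\alpha=10\%$ & 1.22 & 1.34 & 1.94\\ \hline
$\overline a$ for $t^a$, $\alpha=10\%$ & 1.29 & 1.43 & 2.09\\ \hline
largest $a$ with $e^{at}\in\cG_d$ & 2.07 & 2.72 & 5.70\\ \hline
\end{tabular}
\end{table}

\section{Composite Null: Integrated False-Alarm Control}\label{sec:integrated}

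Let $r_0>0$, and consider the hypotheses
\begin{equation}\label{eq:composite}
\mathcal H_0:\|\theta\|\le r_0,\qquad \mathcal H_1:\|\theta\|>r_0 .
\end{equation}
Given a spherical prior $\Lambda_0$ on the null, we impose
\begin{equation}\label{eq:integrated}
\int p(\theta;\delta)\,\Lambda_0(d\theta)\le\alpha .
\end{equation}

\begin{theorem}\label{thm:integrated}
Fix $r_0>0$. The energy detector that attains equality in \eqref{eq:integrated} solves \eqref{eq:objective}, for all $\alpha$ and all spherical priors $\Lambda_0,\Lambda_1$ on the hypotheses \eqref{eq:composite}, if and only if $g$ is concave.
\end{theorem}
\begin{proof}
See Appendix \ref{app:composite}.
\end{proof}

\begin{remark}
Under \eqref{eq:integrated}, a rule may spread its false alarms unevenly over the boundary of the null. Nearby alternatives inherit this variation, and any convexity of $g$ rewards it.
\end{remark}

\section{Composite Null: Supremum False-Alarm Control}\label{sec:supremum}

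We keep the hypotheses \eqref{eq:composite} and replace \eqref{eq:integrated} by
\begin{equation}\label{eq:supremum}
\sup_{\|\theta\|\le r_0}p(\theta;\delta)\le\alpha .
\end{equation}
Let $h_0$ be the solution of $Q(h_0,r_0)=1-\alpha$.

\begin{theorem}\label{thm:supremum}
The rule $\delta_{h_0}$ solves \eqref{eq:objective} under \eqref{eq:supremum}, for all $r_0>0$, all $\alpha$, and all spherical priors on the alternative, if and only if $g\in\cG_d$. In that case, it is the unique optimal rule.
\end{theorem}
\begin{proof}
See Appendix \ref{app:composite}.
\end{proof}

\begin{remark}
Theorem \ref{thm:simple} only compares $h_\delta(r)$ with $h_\delta(0)$. Here we use the full monotonicity in Theorem \ref{thm:monotone}.
\end{remark}

\section{Conclusion}

We determined the weightings of the detection probability for which the energy detector is optimal at all levels and for all spherical priors. For a simple null, and for a composite null with worst-case control, they are the increasing concave transforms of one explicit convex function $g_d$. For integrated control, they are the concave functions. In the first two cases, the only obstruction is local: if no small shift of the acceptance ball helps against weak signals at any level, then no rule helps against signals of any strength.

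\appendices

\section{Proof of Lemma \ref{lem:local}}\label{app:local}

We begin with two supporting lemmas. For $z>0$, let
\[
L(z)=\int e^{z\xi_1}\sigma_1(d\xi),\qquad A=\frac{\dot L}{L},\qquad B=\frac zA,\qquad \beta=\frac{z\dot B}{B}=1-\frac{z\dot A}{A},
\]
where a dot denotes $d/dz$. The functions $A$ and $\dot A$ are the mean and the variance of $\xi_1$ under an exponential tilt of $\sigma_1$. Hence $0<A<1$, $\dot A>0$, and $\beta<1$. As $z\to0$, we have $B\to d$ and $\beta\to0$. The equation $\ddot L+(d-1)\dot L/z=L$ gives
\begin{equation}\label{eq:riccati}
\dot A=1-A^2-(d-1)A/z,\qquad\text{that is,}\qquad zA=B-d+\beta .
\end{equation}
We also use the function
\begin{equation}\label{eq:Omega}
\Omega=\beta B-(2-\beta)(B-d)=d\beta-2(1-\beta)(B-d)=d(2-\beta)-2B(1-\beta).
\end{equation}
The function $A$ is a ratio of modified Bessel functions. Inequalities of the following type, and their derivation from the Riccati equation, are known; see \cite{segura}. We include a proof.

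\begin{lemma}\label{lem:bessel}
For $z>0$, we have $\beta>0$, $\Omega>0$, and $\dot\beta>0$.
\end{lemma}
\begin{proof}
We use the following fact: if $\psi(0+)=0$ and $z\dot\psi+a\psi>0$ on $(0,\infty)$ for a function $a\ge0$, then $\psi>0$. Indeed, $\dot\psi>0$ wherever $\psi\le0$, so $\psi$ can neither become negative nor vanish.

Differentiating $\beta=zA-B+d$ gives
\[
z\dot\beta=zA(2-\beta)-\beta B=\beta(2-\beta)-\Omega .
\]
The first form reads $z\dot\beta+(B+zA)\beta=2zA>0$, so $\beta>0$. Hence $B$ is increasing, and $M:=2B-d>d$. Since $\Omega=d-(1-\beta)M$ and $z\dot M=\beta(M+d)$, the second form yields
\begin{align*}
z\dot\Omega+M\Omega&=\beta(M-d+d\beta)>0,\\
z(\dot\beta-\dot\Omega)+(M-1)(\beta-\Omega)&=(d+1)\beta(1-\beta)>0 .
\end{align*}
Thus $0<\Omega<\beta$, and $z\dot\beta=\beta(1-\beta)+(\beta-\Omega)>0$.
\end{proof}

Polar coordinates and the divergence theorem give, for a constant $C_d>0$,
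\begin{equation}\label{eq:P}
P:=Q_h=C_dh^{d-1}e^{-(h^2+r^2)/2}L(hr),\qquad Q_r=-PA(hr).
\end{equation}
Let $H(q,r)$ be the solution of $Q(H,r)=q$. In the rest of this appendix and in Appendix \ref{app:concave}, we regard $(q,r)$ as the independent variables, with $h=H$ and $z=rH$. For functions of $(q,r)$, a prime denotes the derivative in $r$ at fixed $q$. Set
\[
E=J\,\frac{d\Psi}{dq},\qquad k=\frac{PA}{J},\qquad w=\frac WJ,\qquad \kappa=\frac kr,\qquad D=1-k' .
\]

\begin{lemma}\label{lem:ball}
The unique maximizer in \eqref{eq:W} is the indicator of the ball with center $re_1$ and radius $H$. Moreover,
\begin{equation}\label{eq:ball}
\begin{gathered}
W=P(H+rA),\qquad W_q=d+r^2-H^2,\\
H'=A,\qquad P'=-r\dot AP,\qquad k'=\kappa(1-\beta),\qquad w'=2k .
\end{gathered}
\end{equation}
At $r=0$, we have $k=0$, $k'=1$, and $w=d$. For $r>0$, both $\kappa$ and $k'$ are decreasing and lie in $(0,1)$. The function $r-k$ increases strictly from $0$ to $\infty$.
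\end{lemma}
\begin{proof}
We have $d-\|N\|^2+2rN_1=d+r^2-\|N-re_1\|^2$. If $\phi^*$ is the stated indicator and $\phi$ is admissible, then $(\phi^*-\phi)(N)\,(H^2-\|N-re_1\|^2)\ge0$. Taking expectations proves the first claim. Therefore
\[
W=\int_{\|y\|\le H}(d+r^2-\|y\|^2)\,\varphi(y-re_1)\,dy ,
\]
which gives $W_q$. The integrand is the divergence of $(y+re_1)\varphi(y-re_1)$, so $W=P(H+rA)$.

By \eqref{eq:P}, $H'=A$, and so $z'=H+rA$. Using \eqref{eq:riccati},
\[
P'/P=\big((d-1)/H-H\big)A-r+A(H+rA)=-r\dot A .
\]
It follows that $(PA)'=PH\dot A=(1-\beta)PA/r$ and $W'=2PA$. This proves \eqref{eq:ball}.

At $r=0$, we have $PH=2H^2f(H^2)=dJ$ and $\dot A=1/d$, which gives the initial values. The monotonicity of $\kappa$ and $k'$ follows from $r\kappa'=-\beta\kappa$ and Lemma \ref{lem:bessel}. Finally, $k$ is bounded in $r$, because $P$ decreases and $A<1$.
\end{proof}

The derivative of $w-(r-s)^2$ in $r$ is $2(k-r+s)$. Hence the maximum in \eqref{eq:K} is attained at a single point, and
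\begin{equation}\label{eq:Kexplicit}
K(\Psi(q),s)=E\,(w-k^2),\qquad\text{where }r\text{ solves } r-k(q,r)=s .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Fix $\theta$. Put $q(\cdot)=1-p(\cdot;\delta)$ and $\phi(n)=1-\delta(\theta+n)$. At $\theta$,
\[
q=\Exp[\phi(N)],\qquad\nabla q=\Exp[\phi(N)N],\qquad\nabla^2q=\Exp[\phi(N)(\|N\|^2-d)].
\]
Rotating so that $\nabla q$ is a non-negative multiple of $e_1$, we get $\nabla^2q\ge2r\|\nabla q\|-W(q,r)$ from \eqref{eq:W}. Let $j=\|\nabla q\|/J$. Since $u=\Psi(q)$, we have $\|\nabla u\|=Ej$ and
\begin{equation}\label{eq:np}
\nabla^2u=E\left(\nabla^2q/J-j^2\right)\ge E\left(2rj-j^2-w(q,r)\right)\qquad\text{for all }r\ge0 .
\end{equation}
For $r=j+s$, the right side equals $2s\|\nabla u\|-E\,(w-(r-s)^2)$. This proves \eqref{eq:local}.

Suppose now that $\delta$ accepts exactly on a ball whose center is at distance $r\ge0$ from $\theta$. By \eqref{eq:P}, $\nabla q$ points toward the center and $j=k$. By Lemma \ref{lem:ball}, equality holds in \eqref{eq:np} for this $r$. Thus
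\begin{equation}\label{eq:ballderiv}
\|\nabla u\|=Ek,\qquad\nabla^2u=E\,(2rk-k^2-w).
\end{equation}
By \eqref{eq:Kexplicit}, equality holds in \eqref{eq:local} for $s=r-k$, which is positive when $r>0$.
\end{proof}

\section{Proof of Lemma \ref{lem:concave}}\label{app:concave}

Let $\tau=F^{-1}(q)/d$, and let $\partial$ denote the operator $J\,\partial/\partial q$ at fixed $r$. From the form of the chi-square density,
\begin{equation}\label{eq:qderiv}
J_q=1-\tau,\qquad\partial\tau=2\tau/d,\qquad\partial\Psi=E,\qquad\partial E=-\tau E .
\end{equation}
For $r>0$, define
\begin{gather*}
x=\frac{k^2}{d},\qquad\gamma=\frac1\kappa-1,\qquad\eta=\frac{HA}{k}=\frac{HJ}{P},\qquad\rho=\eta-\tau-\gamma,\\
T=\partial w,\qquad R=T+2\tau+2\gamma,\qquad X=\beta-k^2\rho,\qquad V=D-k^2\rho .
\end{gather*}
We will show that $EK_{uu}=2\tau x-R-2\rho V/D$, and then bound the last two terms from below. The next two lemmas hold for all $d\ge1$ unless stated otherwise.

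\begin{lemma}\label{lem:identities}
As $r\to0$, we have $\eta\to\tau$, $\rho\to0$, and $R\to2\tau$. For $r>0$,
\begin{gather}
\partial k=-k\rho,\qquad T'=-2k\rho,\qquad R'=2X/k,\label{eq:id1}\\
T=\beta-\rho w,\qquad R=\beta+2\eta-(w+2)\rho,\label{eq:id2}\\
(w+2-\beta)X=k^2(R-\beta\tau)+\kappa\Omega+(1-\kappa)\beta(2-\beta).\label{eq:id3}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{eq:ball}, $(PA)_q=\frac12(W_q)'=r-HA$. Hence $\partial k=r-HA-(1-\tau)k=-k\rho$, and $T'=\partial(2k)=-2k\rho$. Since $\gamma'=\beta/k$, we obtain \eqref{eq:id1}.

Next, \eqref{eq:ball} and \eqref{eq:qderiv} give
\begin{equation}\label{eq:T}
T=d+r^2-H^2-(1-\tau)w .
\end{equation}
We have $w=k(H/A+r)$ and $\rho+\tau-1=(HA-r)/k$. Thus, by \eqref{eq:riccati},
\[
(\rho+\tau-1)w=H^2-r^2+zA-B=H^2-r^2+\beta-d .
\]
Together with \eqref{eq:T}, this proves \eqref{eq:id2}. The limits at $r=0$ follow from $PH=dJ$ and $H^2=d\tau$ at that point, and from $\kappa\to1$.

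The definitions and \eqref{eq:riccati} also give
\begin{equation}\label{eq:aux}
w=\kappa(B+r^2),\qquad w-k^2=\kappa B+k^2\gamma,\qquad k^2\eta=\kappa(B-d+\beta).
\end{equation}
Multiply the formula for $R$ in \eqref{eq:id2} by $k^2$, and use $k^2\rho=\beta-X$, to get
\[
(w+2)X=k^2R+\beta(w-k^2+2)-2k^2\eta .
\]
Substituting $w-k^2=\kappa B+k^2\eta-k^2\tau-\beta+X$ yields
\[
(w+2-\beta)X=k^2(R-\beta\tau)+\kappa\beta B+\beta(2-\beta)-(2-\beta)k^2\eta .
\]
Now \eqref{eq:id3} follows from \eqref{eq:aux} and \eqref{eq:Omega}.
\end{proof}

\begin{lemma}\label{lem:bounds}
For $r>0$, the following hold.
\begin{enumerate}[label=\roman*)]
\item $\eta\ge\tau e^x$.
\item $R\ge R_0:=\tau(k^2+w+d+4)/(d+2)$.
\item $\rho$, $X$, and $V$ are strictly positive.
\item If $d\ge2$, then $(w+2)V\ge D$.
\end{enumerate}
\end{lemma}
\begin{proof}
i) By \eqref{eq:ball}, $(\log\eta)'=A/H+r\dot A=r(2-\beta)/B$. Since $\Omega>0$, the last form in \eqref{eq:Omega} gives
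\[
(\log\eta)'\ge2r(1-\beta)/d\ge2kk'/d=x' .
\]
Integrating from $r=0$ proves the claim.

ii) Since $k'$ decreases and $w'=2k$, we have $k^2=\int_0^rk'w'\ge k'(w-d)$. Also, $1+k'\le2-\beta$. Therefore
\[
(1+k')(w+2-\beta)\le k^2+w-d+(2-\beta)(d+2)=\frac{d+2}{\tau}(R_0-\beta\tau).
\]
As $R_0'=2k\tau(1+k')/(d+2)$, this gives the first of the inequalities
\[
R_0'\le\frac{2k(R_0-\beta\tau)}{w+2-\beta},\qquad R'\ge\frac{2k(R-\beta\tau)}{w+2-\beta}.
\]
The second follows from \eqref{eq:id1} and \eqref{eq:id3}. Both $R$ and $R_0$ start at $2\tau$, so $R\ge R_0$ by Gronwall's inequality.

iii) Differentiating $T=\beta-\rho w$ and using $T'=-2k\rho$ gives $\rho'=\beta'/w>0$. Hence $\rho>0$. By ii), $R\ge2\tau$, so $X>0$ by \eqref{eq:id3}. Finally, $V=X+(1-\kappa)(1-\beta)>0$.

iv) The last formula and \eqref{eq:id3} give
\[
(w+2-\beta)V=k^2(R-\beta\tau)+\kappa\Omega+(1-\kappa)\big[2-\beta+(1-\beta)w\big].
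\]
We have $R-\beta\tau\ge(1-\beta)\tau$. By \eqref{eq:aux}, we also have $(1-\kappa)w\ge k^2\gamma$ and
\[
k^2(\tau+\gamma)=k^2\eta-\beta+X\ge\kappa(B-d)-(1-\kappa)\beta .
\]
Consequently,
\[
(w+2)V\ge\kappa\big[\Omega+(1-\beta)(B-d)\big]+(1-\kappa)(2-2\beta+\beta^2).
\]
By \eqref{eq:Omega}, the bracket equals $(\Omega+d\beta)/2$, which is at least $\beta$ for $d\ge2$. Hence $(w+2)V\ge\kappa\beta+1-\kappa=D$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:concave}]
Fix $s>0$, and let $r=r(q)>0$ solve $r-k=s$. Denote by $\hat\partial$ the total derivative $J\,d/dq$ along this curve. By \eqref{eq:id1}, $\hat\partial r=-k\rho/D$. Since $r$ maximizes $w-(r-s)^2$, we have $\hat\partial(w-k^2)=T$. Thus \eqref{eq:Kexplicit} and \eqref{eq:qderiv} give
\[
K_u=T-\tau(w-k^2).
\]
Since $\partial(H^2)=2HJ/P=2\eta$, equations \eqref{eq:T} and \eqref{eq:id1} give
\[
\hat\partial T=-2\eta+2\tau w/d-(1-\tau)T+2k^2\rho^2/D .
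\]
Applying $\hat\partial$ to $K_u$, and using $2\eta+T=R+2\rho$, we obtain
\begin{equation}\label{eq:Kuu}
EK_{uu}=-2\eta-T+2\tau x+2k^2\rho^2/D=2\tau x-R-2\rho V/D .
\end{equation}

Suppose that $K_{uu}\ge0$ at some point. Then $R\le2\tau x$ there. Put $\mu=w-k^2+2$. Since $\mu'=2kD\ge0$, we have $\mu\ge d+2\ge4$. By \eqref{eq:id2} and Lemma \ref{lem:bounds},
\[
\mu\rho=2\eta-R+X\ge2\tau(e^x-x),\qquad\frac VD\ge\frac1{\mu+dx},\qquad 2\tau x-R\le\frac{\tau(4x-d-2-\mu)}{d+2}.
\]
Inserting these bounds in \eqref{eq:Kuu} yields
\begin{equation}\label{eq:contra}
4(e^x-x)\le\mu\,(4x-d-2-\mu)\,\frac{\mu+dx}{d+2}.
\end{equation}
The left side is positive, so $\mu<4x-4$, and hence $x>2$. Further,
\[
\mu(4x-d-2-\mu)\le\mu(4x-4-\mu)\le4(x-1)^2,\qquad
\frac{\mu+dx}{d+2}\le x+\frac{2x-4}{d+2}\le\frac{3x-2}2 .
\]
So \eqref{eq:contra} implies $e^x\le x+(x-1)^2(3x-2)/2$. Write $x=2+t$ with $t>0$. The right side is $4+6.5t+5t^2+1.5t^3$, while
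\[
e^x>7.2\left(1+t+t^2/2+t^3/6+t^4/24\right).
\]
The second polynomial minus the first equals
\[
0.3\,(t^2-t/2-3)^2+(0.325t^2-0.2t+0.5),
\]
which is positive for all $t$. This contradiction shows that $K_{uu}<0$.
\end{proof}

\section{Proof of Theorem \ref{thm:monotone}}\label{app:monotone}

\begin{proof}[Proof of Theorem \ref{thm:monotone}]
Let $u$ be as in Lemma \ref{lem:local}, and put
\[
\bar u(r)=\int u(r\xi)\,\sigma_1(d\xi),\qquad U(h,r)=\Psi(Q(h,r)).
\]
Both are even, real analytic functions of $r\in\bR$. Since $\bar u(r)=U(h_\delta(r),r)$ and $U_h>0$, the same is true of $h_\delta$. The claim for energy detectors is immediate. Steps 1 and 2 show that $h_\delta$ is non-decreasing, and Step 3 gives strictness.

\emph{Step 1: $d\ge2$.} Apply \eqref{eq:local} at $r\xi$, use $\|\nabla u\|\ge-\xi\cdot\nabla u$, and integrate over $\xi$. By Lemma \ref{lem:concave} and Jensen's inequality,
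\[
\bar u''+\Big(\frac{d-1}r+2s\Big)\bar u'+K(\bar u,s)\ge0\qquad\text{for all }r,s>0 .
\]
Choose $s=s(r)=r-k(Q(h_\delta(r),r),r)$. By the equality case in the proof of Lemma \ref{lem:local}, at the point $(h_\delta(r),r)$ we have
\[
U_{rr}+\Big(\frac{d-1}r+2s\Big)U_r+K(U,s)=0 .
\]
Subtracting and dividing by $U_h$ gives
\[
h_\delta''+\Big(\frac{d-1}r+b\Big)h_\delta'\ge0,\qquad b=2s+\frac{U_{hh}h_\delta'+2U_{hr}}{U_h}.
\]
The function $b$ is continuous on $[0,\infty)$. Hence $r^{d-1}\exp(\int_0^rb)\,h_\delta'(r)$ is non-decreasing. It vanishes at $0$, so $h_\delta'\ge0$.

\emph{Step 2: $d=1$.} By continuity, it suffices to prove $h_\delta(r_0)\le h_\delta(r_1)$ for $0<r_0<r_1$, and for rules with values in $[\epsilon,1-\epsilon]$ for some $\epsilon>0$. Let $q(\cdot)=1-p(\cdot;\delta)$.

We first reduce to acceptance intervals, by the classical argument for two-sided tests \cite[Section 5.3]{ferguson}. The intervals $I$ with $\bP_{-r_0}(I)=q(-r_0)$ form a continuous family that joins two half-lines. By the NP lemma, $q(r_0)$ lies strictly between the $\bP_{r_0}$-probabilities of these half-lines. So some bounded interval $I$ satisfies $\bP_{\pm r_0}(I)=q(\pm r_0)$.

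For $\vartheta\in\{-r_1,r_1\}$, choose $a_1,a_2$ so that $\psi(y)=e^{\vartheta y}-a_1e^{r_0y}-a_2e^{-r_0y}$ vanishes at both endpoints of $I$. The function $e^{r_0y}\psi(y)$ is strictly convex in the variable $e^{2r_0y}$, because $(r_0+\vartheta)/(2r_0)\notin[0,1]$. Thus $\psi$ is negative inside $I$ and positive outside, and
\[
\int(1-\delta-\ind_I)\,\psi\,\varphi\,dy\ge0 .
\]
This says that $q(\vartheta)\ge\bP_\vartheta(I)$. Replacing $\delta$ by $1-\ind_I$ therefore preserves $h_\delta(r_0)$ and does not increase $h_\delta(r_1)$. By reflection, we may assume that $I$ has center $s_0\ge0$.

For the acceptance interval $[s-h,s+h]$, we have $2\bar u(r)=S(h,s,r):=U(h,s+r)+U(h,s-r)$. For fixed $h$, let $\ell(y)=y^2/2-\log\Psi'(Q(h,y))$, which is smooth and even. For $y>0$, equations \eqref{eq:P} and \eqref{eq:id1} give
\[
\frac{d\ell}{dy}=y-k,\qquad\frac{d^2\ell}{dy^2}=1-k'+k\,\partial k=V,
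\]
where the right sides are evaluated at $(Q(h,y),y)$. So $\ell$ is convex by Lemma \ref{lem:bounds}. By \eqref{eq:P}, the two partial derivatives of $U$ at $(h,y)$ are $2\varphi(h)e^{-\ell(y)}\cosh(hy)$ and $-2\varphi(h)e^{-\ell(y)}\sinh(hy)$. It follows that
\[
-\frac{S_s}{S_h}=\frac{Z-1}{Z+1},\qquad Z=e^{2hs}\frac{a+b}{1+ab},\qquad a=e^{2hr},\quad b=e^{\ell(r+s)-\ell(r-s)} .
\]
For $s\ge0$, both $a$ and $b$ equal $1$ at $r=0$ and are non-decreasing in $r$. The ratio $(a+b)/(1+ab)$ is non-increasing in each variable on $[1,\infty)^2$. Hence $S_s/S_h$ is non-decreasing in $r\geq 0$.

For $s\in[0,s_0]$, define $h(s)$ by $S(h(s),s,r_0)=2\bar u(r_0)$. This is possible because $S$ increases from $-\infty$ to $0$ in $h$. Then $h(0)=h_\delta(r_0)$, and $h(s_0)$ is the half-length of $I$. Moreover,
\[
\frac{d}{ds}S(h(s),s,r_1)=S_h\big|_{r_1}\left(\frac{S_s}{S_h}\Big|_{r_1}-\frac{S_s}{S_h}\Big|_{r_0}\right)\ge0 .
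\]
Thus $\bar u(r_1)\ge U(h_\delta(r_0),r_1)$, that is, $h_\delta(r_1)\ge h_\delta(r_0)$.

\emph{Step 3: strictness.} If $h_\delta$ is not strictly increasing, it is constant on an interval, and so it is constant everywhere by analyticity. Comparing second derivatives of $\bar u$ and $U$ at $r=0$, and using \eqref{eq:ballderiv}, gives $\nabla^2u(0)=-dE$. Now apply \eqref{eq:np} at $\theta=0$ with $r=j$, to get $w(q,j)\ge d+j^2$. Since $w'=2k<2r$ for $r>0$, this forces $j=0$. Equality then holds in \eqref{eq:np} with $r=0$. By the uniqueness in Lemma \ref{lem:ball}, $\delta$ is an energy detector.
\end{proof}

\section{Proof of Theorem \ref{thm:simple}}\label{app:simple}

Let $G=g\circ g_d^{-1}$, so that $G'(g_d(t))=g'(t)c_t^{d/2}>0$.

\begin{proof}[Proof of Theorem \ref{thm:simple}]
i) The zero rule is strictly worse than the energy detector. Let $\delta$ be any other feasible rule that differs from $\delta_{\sqrt{c_\alpha}}$. It is non-trivial, and $h_\delta(0)\ge\sqrt{c_\alpha}$. By Theorem \ref{thm:monotone}, $h_\delta(r)>\sqrt{c_\alpha}$ for all $r>0$. Equivalently,
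\[
\int g_d(p(\theta;\delta))\,\sigma_r(d\theta)<\zeta_r:=g_d\big(1-Q(\sqrt{c_\alpha},r)\big).
\]
The concave function $G$ lies below its tangent line at $\zeta_r$, and this line has positive slope. Hence
\begin{equation}\label{eq:tangent}
\int g(p(\theta;\delta))\,\sigma_r(d\theta)<G(\zeta_r)=g\big(1-Q(\sqrt{c_\alpha},r)\big).
\end{equation}
Integrating over $r$ proves i).

ii) If $G$ is not concave, it falls strictly below one of its chords on some compact subinterval of $(0,\infty)$. Subtract from $G$ this chord and $\epsilon\zeta^2$. For small $\epsilon>0$, the difference has a minimum at an interior point $\zeta_0$. Therefore
\begin{equation}\label{eq:convexpoint}
G(\zeta)\ge G(\zeta_0)+G'(\zeta_0)(\zeta-\zeta_0)+\epsilon(\zeta-\zeta_0)^2\qquad\text{for }\zeta\text{ near }\zeta_0 .
\end{equation}
Let $\alpha=g_d^{-1}(\zeta_0)$. For $s\ge0$, the rule $\delta^{(s)}(y)=\ind\{\|y-se_1\|>H(1-\alpha,s)\}$ has false-alarm probability $\alpha$, and $\delta^{(0)}$ is the energy detector.

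For a smooth function $\psi$, we have $\int\psi\,d\sigma_r=\psi(0)+r^2\nabla^2\psi(0)/(2d)+o(r^2)$. Apply this with \eqref{eq:ballderiv}, using \eqref{eq:convexpoint} for $\delta^{(s)}$ and the differentiability of $G$ for $\delta^{(0)}$. The result is
\[
\liminf_{r\to0}\frac{2d}{r^2}\int\left[g(p(\theta;\delta^{(s)}))-g(p(\theta;\delta^{(0)}))\right]\sigma_r(d\theta)
\ge G'(\zeta_0)E\,(w+k^2-2sk-d)+2\epsilon E^2k^2,
\]
where the right side is evaluated at $(q,r)=(1-\alpha,s)$. As $s\to0$, we have $k=s+o(s)$. The expression $w+k^2-2sk-d$ vanishes at $s=0$ and has derivative $-2(s-k)k'=o(s)$, so it is $o(s^2)$. The right side is thus positive for small $s>0$, which proves ii).

iii) The right side of \eqref{eq:index} is $g_d''/g_d'$. So the hypothesis means that $G''(g_d(\alpha))>0$. Then \eqref{eq:convexpoint} holds at $\zeta_0=g_d(\alpha)$, and the preceding argument applies.
\end{proof}

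\section{Proofs of Corollaries \ref{cor:classes}, \ref{cor:tk}, and \ref{cor:power}}\label{app:corollaries}

\begin{proof}[Proof of Corollary \ref{cor:classes}]
Write $J_d$ for $J$ in dimension $d$, and recall that $W(q,0)=dJ_d(q)$. Let $C$ be the centered ball of Gaussian measure $q$ in $\bR^{d+1}$. By symmetry, $\Exp[\ind_C(N)(1-N_i^2)]=J_{d+1}(q)$ for each $i$. Use the conditional probability of $C$ given $N_1,\dots,N_d$ as $\phi$ in \eqref{eq:W}. This gives $J_{d+1}\le J_d$. Since
\[
\frac{d}{dt}\log c_t^{d/2}=-\frac1{J_d(1-t)},
\]
the inclusion $\cG_d\subset\cG_{d+1}$ follows.

From \eqref{eq:W}, we also get $J_d(q)\le q$. So $c_t^{d/2}/(1-t)$ is non-increasing, which proves i). Part ii) follows from \eqref{eq:index}, because $cf(c)$ is largest at $c=d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tk}]
Put $s=t/(1-t)$, $y=s^v$, $b=1-v$, and $M=v+s-by$. Then $\omega_v=s^v(1+s)^b(1+y)^{-1/v}$, and
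\[
\Xi(s):=(1-t)\,\omega_v'(t)=s^{-b}(1+s)^b(1+y)^{-1-1/v}M .
\]
Let $1/2\le v\le1$. Then $M>0$, since $by\le\max\{v,s\}$. So Assumption \ref{as:g} holds. By Corollary \ref{cor:classes}, it suffices to show that
\[
-\frac{s\,\Xi'(s)}{\Xi(s)}=\frac{v-b^2y}{M}+\frac b{1+s}+\frac{vy-1}{1+y}
\]
is non-negative.

If $s\le1$, then $v-b^2y>0$ and $M\le v(1+y)$. If $b^2y>v$, then $s>1$ and $M\ge v(1+y)$. In both cases, the first term is at least $(v-b^2y)/(v(1+y))$. The first and third terms then sum to at least $(v^2-b^2)y/(v(1+y))\ge0$.

In the remaining case, $s>1$ and $b^2y\le v$. Then $M\le1+s\le1+y^2\le y(1+y)$, and the whole sum is at least
\[
\frac{vy^2-(1+b^2)y+1}{y(1+y)} .
\]
The numerator is positive, because its discriminant is at most $25/16-2$.

If $v>1$, then again $M>0$. As $t\to0$, we have $\omega_v'(t)=O(t^{v-1})$ and $c_t=O(\log(1/t))$. So the positive function in \eqref{eq:class} tends to $0$ and cannot be non-increasing.
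\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:power}]
The case $a>\overline a$ is part iii) of Theorem \ref{thm:simple}, and the case $a\le1$ is covered by part i). Let $1<a\le\underline a$, and let $G=g\circ g_d^{-1}$.

The sign of $G''(g_d(t))$ is that of $a-1-t/J(1-t)$. By \eqref{eq:qderiv}, $J$ is strictly concave, with $J\to0$ and $J_q\to-\infty$ as $q\to1$. Also, $J\to0$ as $q\to0$. So $t/J(1-t)$ increases from $0$ to $\infty$. Hence $G$ is strictly convex on some interval $[0,\zeta_*]$ and concave on $[\zeta_*,\infty)$, with $G(0)=0$.

The intercept $G(\zeta)-\zeta G'(\zeta)$ of the tangent line is therefore negative on $(0,\zeta_*]$ and increasing afterwards. The inequality $a\le\underline a$ says that it is non-negative at $g_d(\alpha)$. So every $\zeta\ge g_d(\alpha)$ exceeds $\zeta_*$ and has a tangent line with non-negative intercept. This line dominates $G$ on $[\zeta_*,\infty)$ and at $0$, and hence also on $[0,\zeta_*]$ by convexity. Since $\zeta_r\ge g_d(\alpha)$, inequality \eqref{eq:tangent} holds, and the energy detector is optimal.

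The two statements just proved imply $\underline a\le\overline a$. By \eqref{eq:gd}, $g_d(\alpha)\le2c_\alpha^{-d/2}f(c_\alpha)$. Thus
\[
\underline a\ge\frac{\alpha}{2f(c_\alpha)},\qquad 1\le\frac{\overline a}{\underline a}\le\frac{2f(c_\alpha)}\alpha+\frac d{c_\alpha}.
\]
As $d\to\infty$, we have $f(c_\alpha)\to0$ and $c_\alpha/d\to1$, which gives the limits.
\end{proof}

\section{Proofs of Theorems \ref{thm:integrated} and \ref{thm:supremum}}\label{app:composite}

\begin{proof}[Proof of Theorem \ref{thm:integrated}]
Let $g$ be concave, and let $r>r_0$. The ratio of the density of $Y$ under the prior $\Lambda_0$ to its density under $\sigma_r$ is
\[
\int e^{(r^2-\|\theta\|^2)/2}\,\frac{L(\|\theta\|\,\|y\|)}{L(r\|y\|)}\,\Lambda_0(d\theta).
\]
It decreases in $\|y\|$, because $zA(z)$ increases in $z$. By the NP lemma, the energy detector maximizes $\int p\,d\sigma_r$ under \eqref{eq:integrated}. Its power is constant on the sphere, so it also maximizes $\int g(p)\,d\sigma_r$ by Jensen's inequality. Integrating over $r$ proves optimality.

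If $g$ is not concave, the argument for \eqref{eq:convexpoint} gives $\alpha\in(0,1)$ and $\epsilon>0$ such that
\[
g(t)\ge g(\alpha)+g'(\alpha)(t-\alpha)+\epsilon(t-\alpha)^2\qquad\text{for }t\text{ near }\alpha .
\]
Take $\Lambda_0=\sigma_{r_0}$ and $\delta(y)=\alpha+\epsilon_1\operatorname{sign}(y_1)$, with $\epsilon_1>0$ small. This rule attains equality in \eqref{eq:integrated}, and its power is not constant on the sphere of radius $r_0$. Thus $\int g(p(\theta;\delta))\,\sigma_{r_0}(d\theta)>g(\alpha)$. The corresponding integral for the energy detector equals $g(\alpha)$. By continuity, $\delta$ is strictly better for $\Lambda_1=\sigma_r$ when $r>r_0$ is close to $r_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:supremum}]
The rule $\delta_{h_0}$ is feasible, because its power increases with $\|\theta\|$. It is strictly better than the zero rule. Let $g\in\cG_d$, and let $\delta\ne\delta_{h_0}$ be feasible and non-trivial. Since $p(\theta;\delta)\le\alpha$ on the sphere of radius $r_0$, we have $h_\delta(r_0)\ge h_0$. Theorem \ref{thm:monotone} gives $h_\delta(r)>h_0$ for all $r>r_0$. The argument for \eqref{eq:tangent}, with $h_0$ in place of $\sqrt{c_\alpha}$, shows that $\delta$ is strictly worse than $\delta_{h_0}$.

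Conversely, let $g\notin\cG_d$. Theorem \ref{thm:simple} provides $\alpha$, $r>0$, and a rule $\delta$ with $p(0;\delta)=\alpha$ that is strictly better than $\delta_{\sqrt{c_\alpha}}$ for $\Lambda_1=\sigma_r$. Multiplying $\delta$ by $\alpha/\max_{\|\theta\|\le r_0}p(\theta;\delta)$ gives a rule that satisfies \eqref{eq:supremum}. As $r_0\to0$, this factor tends to $1$, and $h_0\to\sqrt{c_\alpha}$. The strict improvement therefore persists for all sufficiently small $r_0\in(0,r)$.
\end{proof}

\end{document}
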